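# An Accelerated Halpern Type Method with Unbounded Step Sizes for Generalized Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the problem of finding a zero $z$ of a maximal monotone operator $B$ such that $Az$ is a fixed point of a mapping $T$, where $A$ is a bounded linear operator between Hilbert spaces and a solution is assumed to exist. We add a multiplier and a finite inner loop to the Halpern type iteration of Akashi, Kimura and Takahashi. The new iteration converges strongly to the same solution with no upper bound on the step sizes. When the step sizes tend to infinity, $T$ may be any continuous pseudocontraction. For suitable parameters, which can be chosen without knowing $\|A\|$, weighted means of the iterates have resolvent residual $o(1/n)$ after $O(n)$ uses of $A$, $A^*$ and resolvents of $B$. If $T$ also has a known Lipschitz constant, residual $\varepsilon$ in both constraints costs $O(1/\varepsilon)$ applications of $A$ and $A^*$, $O(1/\varepsilon)$ resolvents and $O(1/\varepsilon^2)$ evaluations of $T$. For nonexpansive $T$ in infinite dimensions, no deterministic method improves the worst-case order of any of these three counts.

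*Keywords:* Maximal monotone operator, pseudocontraction, Halpern iteration, strong convergence theorem, split feasibility problem, complexity

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65Y20

## 1. Introduction

Let $A$ be a bounded linear operator from a real Hilbert space $H_1$ into a real Hilbert space $H_2$. A mapping $T:H_2\to H_2$ is a *pseudocontraction* if
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in H_2,$$
that is, if $I-T$ is monotone. Every nonexpansive mapping is a continuous pseudocontraction. The *split feasibility problem* of Censor and Elfving [8] asks for a point of $D\cap A^{-1}Q$, where $D$ and $Q$ are closed and convex. In the *split common null point problem* of Byrne, Censor, Gibali and Reich [7], these sets are zero sets of monotone operators. The *generalized split feasibility problem* is to find
$$z\in B^{-1}0\cap A^{-1}F(T),\tag{1}$$
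where $B$ is maximal monotone on $H_1$ and $F(T)$ is the fixed point set of $T$.

Write $J_\lambda=(I+\lambda B)^{-1}$. For nonexpansive $T$ and anchors $u_n\to u$, Akashi, Kimura and Takahashi [1, Theorem 3.1] studied the following iteration of Halpern type [12]:
$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)J_{\lambda_n}\big(x_n-\lambda_nA^*(I-T)Ax_n\big).\tag{2}$$
They proved strong convergence to the solution of (1) nearest to $u$, provided that a solution exists, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$0<a\le\lambda_n\le\frac1{\|A\|^2},\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.$$

Further work on split problems has given strongly convergent methods that do not use $\|A\|$ [25], that admit Lipschitz quasi-pseudocontractions [13], or that have primal-dual form [5]. To compare speeds, take $L>0$ with $L\ge\|A\|$ and measure the violation of the two constraints in (1) by
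$$\operatorname{res}_L(x)=\max\big\{L\|x-J_{1/L^2}x\|,\ \|Ax-TAx\|\big\}.\tag{3}$$
When $J_\lambda$ and $T$ are metric projections, the accelerated gradient method [4] gives the order $1/n$ for (3). For a general nonexpansive $T$, the results of Lieder [16] and of Boţ and Nguyen [6] give the orders $O(1/n)$ and $o(1/n)$ for the fixed point residual of the composite mapping in (2) with a constant step size. These orders do not pass to (3). By Theorem 3.5 below, every deterministic method that evaluates $T$ a bounded number of times per step needs, in the worst case, on the order of $\varepsilon^{-2}$ steps to make (3) smaller than $\varepsilon$. In (2), each of these steps also uses $A$, $A^*$ and a resolvent.

In this paper we show that on the order of $\varepsilon^{-1}$ uses of $A$, $A^*$ and resolvents are enough, and that strong convergence can be kept. We replace (2) by
$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)J_{\lambda_n}\big(x_n-\lambda_nA^*(I-T)y_n\big),\tag{4}$$
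where $y_n$ is computed from $Ax_n$ and a multiplier by a finite loop involving only $T$. Assuming that (1) is solvable, we first prove strong convergence with no upper bound on $\lambda_n$ and no condition on the variation of the parameters. If $\lambda_n\to\infty$, then $T$ need only be a continuous pseudocontraction. Next, for $\alpha_n=1/(n+1)$ and $\lambda_n$ of order $n$, we prove an explicit $O(1/n)$ bound and the rate $o(1/n)$ for a resolvent residual of weighted means. For Lipschitz $T$, these rates hold for (3). We then show that, for nonexpansive $T$ in infinite dimensions, each operator is used an order-optimal number of times among deterministic methods. Applications to split null point, equilibrium and fixed point problems close the paper.

The construction draws on several known ideas.

- The relative error test comes from Solodov and Svaiter [22], and the estimate for means follows the approach of Monteiro and Svaiter [17]. See [2] for such tests in primal-dual methods.
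- The multiplier update is of the predictor-corrector type of Chen and Teboulle [10]. Its combination with anchoring is related to [5] and to the accelerated method of Chambolle and Pock [9]. Halpern's iteration with inner loops for resolvents appears in Diakonikolas [11].
- The closest complexity result that we know is the sliding method of Lan and Ouyang [14], which also saves calls to one operator by an inner loop for another; see also [19]. For a gap of size $\varepsilon^2$, their counts have the same two orders as ours. Their theorem bounds the gap of one variational inequality on a compact subset of $\mathbb R^d$. It does not treat the separate constraints in (1), a general maximal monotone $B$, or strong convergence.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\quad\forall x,y\in H,\tag{5}$$
and the following standard facts, which can be found in [3]. The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$. If $G$ is maximal monotone on $H$, then $(I+rG)^{-1}$ is single-valued and defined on all of $H$ for each $r>0$, and $G^{-1}0$ is closed and convex. Moreover, $g_n\in Gy_n$, $y_n\rightharpoonup y$ and $g_n\to0$ imply $0\in Gy$.

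A continuous monotone mapping $G:H\to H$ is maximal monotone. This applies to $G=I-T$ for a continuous pseudocontraction $T$, and then $G^{-1}0=F(T)$. If $G$ is also $\ell$-Lipschitz and $K=(I+G)^{-1}$, the equality $GKy=y-Ky$ gives
$$\|Gy\|\le(1+\ell)\|y-Ky\|.\tag{6}$$

**Lemma 2.1 ([21]).** *Suppose that $s_n\ge0$, $t_n\in\mathbb R$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for all $n$. If $\limsup_it_{n_i}\le0$ for every subsequence with $\liminf_i(s_{n_i+1}-s_{n_i})\ge0$, then $s_n\to0$.*

The next lemma is the monotone case of a theorem of Lee and Kim, which builds on Yoon and Ryu [26]. We include the proof because we need it in Hilbert spaces.

**Lemma 2.2 ([15]).** *Let $\Phi:H\to H$ be monotone and $M$-Lipschitz, with $M>0$ and $\Phi\hat y=0$. Given $s_0\in H$, define for $k\ge0$*
$$t_k=\frac{s_0+ks_k}{k+1}-\frac{k}{(k+1)M}\Phi s_k,\qquad s_{k+1}=\frac{s_0+ks_k}{k+1}-\frac1M\Phi t_k.$$
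*Then $\|\Phi s_k\|\le2M\|s_0-\hat y\|/k$ for all $k\ge1$.*

**Proof.** Dividing $\Phi$ by $M$, we may take $M=1$. Put $P_k=k\Phi s_k$ and $Q_k=(k+1)\Phi t_k$. Then
$$(k+1)(s_{k+1}-s_k)=s_0-s_k-Q_k,\qquad k(s_{k+1}-s_k)=s_0-s_{k+1}-Q_k.$$
Hence the inequality $k(k+1)\langle\Phi s_{k+1}-\Phi s_k,s_{k+1}-s_k\rangle\ge0$ reads
$$\langle P_{k+1},s_{k+1}-s_0\rangle-\langle P_k,s_k-s_0\rangle\le\langle P_k-P_{k+1},Q_k\rangle.$$
Since $(k+1)(s_{k+1}-t_k)=P_k-Q_k$, the Lipschitz condition gives $\|P_{k+1}-Q_k\|\le\|P_k-Q_k\|$, that is,
$$\|P_{k+1}\|^2-\|P_k\|^2\le2\langle P_{k+1}-P_k,Q_k\rangle.$$
Thus $\|P_k\|^2+2\langle P_k,s_k-s_0\rangle$ is nonincreasing, and it vanishes for $k=0$. As $\langle P_k,s_k-\hat y\rangle\ge0$, we obtain $\|P_k\|^2\le2\langle P_k,s_0-\hat y\rangle$, which gives the claim. □

The inner loop of our method is supplied by the following lemma.

**Lemma 2.3.** *Let $G$ be maximal monotone on $H$, let $a,v\in H$ and let $m>0$. Consider the condition*
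$$g\in Gy,\qquad\|y+mg-a-v\|\le\tfrac12\|mg-v\|.\tag{7}$$

(i) *It holds for $y=(I+mG)^{-1}(a+v)$ and $g=(a+v-y)/m$.*

(ii) *If $G:H\to H$ is $\ell$-Lipschitz with $\ell$ known, a pair satisfying (7) can be computed from at most $12m\ell+14$ values of $G$.*

(iii) *If $G:H\to H$ is continuous, such a pair can be computed from finitely many values of $G$.*

**Proof.** Part (i) is immediate. For the other parts, put $\Phi y=y+mGy-a-v$ and let $\hat y$ be the zero of $\Phi$. In
$$\Phi y=(y-\hat y)+m(Gy-G\hat y)$$
the two summands have a nonnegative inner product, so $m\|Gy-G\hat y\|\le\|\Phi y\|$. Since $mG\hat y-v=a-\hat y$, we get $\|mGy-v\|\ge\|a-\hat y\|-\|\Phi y\|$. Therefore $(y,Gy)$ satisfies (7) whenever
$$\|\Phi y\|\le c:=\tfrac13\|a-\hat y\|.$$

For (ii), apply Lemma 2.2 with $s_0=a$, $M=1+m\ell$ and $k=\lceil6M\rceil$, and take $y=s_k$. Since $t_0=s_0$, this uses $2k\le12m\ell+14$ values of $G$, including $Gs_k$.

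For (iii), start from $s_0=a$. As long as $(s_k,Gs_k)$ violates (7), put
$$\nu_k=\frac{\Phi s_k}{\|\Phi s_k\|},\qquad s_{k+1}=s_k-\frac{\nu_k}{k+1}.$$
Suppose that this never stops. Then $\|\Phi s_k\|>c$ for all $k$. In particular $a\ne\hat y$, so $c>0$. Choose $r>0$ such that $\|\Phi y\|\le c$ whenever $\|y-\hat y\|\le r$. Then $\|s_k-\hat y\|>r$ for all $k$.

Put $\tau_k=\langle\nu_k,s_k-\hat y\rangle$. The strong monotonicity of $\Phi$ gives $\|\Phi s_k\|\tau_k\ge r^2$. From
$$\|s_{k+1}-\hat y\|^2=\|s_k-\hat y\|^2-\frac{2\tau_k}{k+1}+\frac1{(k+1)^2}$$
we see that $\{s_k\}$ is bounded and that $\tau_k\to0$ along a subsequence. Along it, $\|\Phi s_k\|\to\infty$. However, monotonicity at the points $s_k$ and $\hat y+r\nu_k$ gives
$$\|\Phi s_k\|(r-\tau_k)\le c\,(\|s_k-\hat y\|+r),$$
and the right side is bounded. This is a contradiction. □

## 3. Main results

We begin with an arbitrary maximal monotone operator $G$ on $H_2$ in place of $I-T$, and we put
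$$\Omega=B^{-1}0\cap A^{-1}(G^{-1}0).$$
Fix $\eta\ge0$ such that
$$2\langle g,y-y'\rangle\ge\eta\|g\|^2\quad\text{whenever }g\in Gy\text{ and }0\in Gy'.\tag{8}$$
The value $\eta=0$ is always allowed. If $G=I-T$ with $T$ nonexpansive, then $\eta=1$ is allowed, as one sees by squaring $\|Ty-y'\|\le\|y-y'\|$.

Starting from $x_1\in H_1$ and $v_1=0\in H_2$, we consider the scheme
$$\begin{aligned}
&g_n\in Gy_n,\qquad\lambda_n=\gamma_nm_n,\\
&z_n=J_{\lambda_n}(x_n-\lambda_nA^*g_n),\qquad w_n=v_n+Az_n-y_n,\\
&x_{n+1}=\alpha_nu_n+(1-\alpha_n)z_n,\qquad v_{n+1}=\theta_n(1-\alpha_n)w_n,
\end{aligned}\tag{9}$$
where $\alpha_n\in(0,1)$, $\theta_n\in[0,1]$ and $\gamma_n,m_n>0$.

**Theorem 3.1.** *Let $B$ and $G$ be maximal monotone operators on Hilbert spaces $H_1$ and $H_2$, let $A:H_1\to H_2$ be bounded and linear, and assume $\Omega\ne\emptyset$. Let $\eta$ satisfy (8) and let $u_n\to u$ in $H_1$. Suppose that the sequences in (9) satisfy the following conditions:*

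(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$\{\gamma_n\}$ is nonincreasing and $\inf\gamma_n>0$;*

(c) *either $m_n\to\infty$, or $\eta>0$ and $\inf m_n>0$;*

(d) *there is $\sigma\in[0,1)$ such that, for all $n$,*
$$\gamma_n\|w_n-m_ng_n\|^2\le\sigma\big(\|x_n-z_n\|^2+\gamma_n\|v_n-m_ng_n\|^2+\eta\lambda_n\|g_n\|^2\big).\tag{10}$$

*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega u$, and $v_n\to0$.*

**Proof.** Put $q=P_\Omega u$ and $R=\max\{\|x_1-q\|,\sup_n\|u_n-q\|\}$. Write
$$h_n=m_ng_n,\qquad b_n=\frac{x_n-z_n}{\lambda_n}-A^*g_n\in Bz_n,\qquad d_n=\|x_n-z_n\|^2+\gamma_n\|v_n-h_n\|^2.$$
For $p\in H_1$, define
$$\begin{aligned}
E_n(p)&=\|x_n-p\|^2+\gamma_n\|v_n\|^2,\\
\tilde E_n(p)&=\|z_n-p\|^2+\gamma_n\|w_n\|^2,\\
\phi_n(p)&=\langle b_n,z_n-p\rangle+\langle g_n,y_n-Ap\rangle.
\end{aligned}$$
Expanding squares gives
$$\begin{aligned}
\|z_n-p\|^2&=\|x_n-p\|^2-\|x_n-z_n\|^2-2\lambda_n\langle b_n+A^*g_n,z_n-p\rangle,\\
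\|w_n\|^2&=\|v_n\|^2-\|v_n-h_n\|^2+\|w_n-h_n\|^2+2m_n\langle g_n,Az_n-y_n\rangle.
\end{aligned}$$
Adding $\gamma_n$ times the second line to the first, we obtain
$$\tilde E_n(p)+2\lambda_n\phi_n(p)=E_n(p)-d_n+\gamma_n\|w_n-h_n\|^2.\tag{11}$$
By (b), $\gamma_{n+1}\|v_{n+1}\|^2\le(1-\alpha_n)\gamma_n\|w_n\|^2$. The convexity of $\|\cdot\|^2$ and (5) therefore yield
$$E_{n+1}(p)\le(1-\alpha_n)\tilde E_n(p)+\alpha_n\min\big\{\|u_n-p\|^2,\ 2\langle u_n-p,x_{n+1}-p\rangle\big\}.\tag{12}$$

Now take $p=q$. The monotonicity of $B$ and (8) give $2\phi_n(q)\ge\eta\|g_n\|^2$. With $D_n=d_n+\eta\lambda_n\|g_n\|^2$, it follows from (10) and (11) that
$$\tilde E_n(q)+(1-\sigma)D_n\le E_n(q).\tag{13}$$
By (12), (13) and induction, $\tilde E_n(q)\le E_n(q)\le R^2$. Hence $\{x_n\}$, $\{z_n\}$ and $\{v_n\}$ are bounded. We also have
$$E_{n+1}(q)\le(1-\alpha_n)E_n(q)+\alpha_nt_n,\qquad t_n=2\langle u_n-q,x_{n+1}-q\rangle.$$

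To apply Lemma 2.1, take a subsequence with $\liminf_i(E_{n_i+1}(q)-E_{n_i}(q))\ge0$. Until the last sentence of the proof, limits are taken along this subsequence. By (12) and (13),
$$(1-\alpha_n)(1-\sigma)D_n\le E_n(q)-E_{n+1}(q)+\alpha_nR^2,$$
so $D_n\to0$. Together with (b) and (10), this shows that $x_n-z_n$, $v_n-h_n$ and $w_n-h_n$ tend to $0$. Consequently
$$Az_n-y_n=w_n-v_n\to0.$$

We next check that $g_n\to0$. If $m_n\to\infty$, this holds because $h_n$ is bounded along the subsequence. In the other case of (c), it follows from $\eta\lambda_n\|g_n\|^2\le D_n$. In both cases $\inf\lambda_n>0$, and so $b_n\to0$ as well.

Let $z$ be a weak cluster point of $\{z_{n_i}\}$. Along a further subsequence, $z_n\rightharpoonup z$ and $y_n\rightharpoonup Az$. Maximal monotonicity gives $0\in Bz$ and $0\in GAz$, that is, $z\in\Omega$. Hence $\langle u-q,z-q\rangle\le0$. Since $u_n\to u$ and $x_{n+1}-z_n\to0$, we conclude that $\limsup_it_{n_i}\le0$.

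Lemma 2.1 now gives $E_n(q)\to0$ for the whole sequence, and (13) gives $z_n\to q$. □

Condition (10) can always be met. It is enough to require
$$\|y_n+m_ng_n-Ax_n-v_n\|\le\tfrac12\|m_ng_n-v_n\|,\tag{14}$$
$$4\gamma_n\|A(z_n-x_n)\|^2\le\|z_n-x_n\|^2.\tag{15}$$
Indeed, $w_n-h_n=A(z_n-x_n)-(y_n+h_n-Ax_n-v_n)$, so (14) and (15) imply
$$\gamma_n\|w_n-h_n\|^2\le\tfrac12d_n.\tag{16}$$
Lemma 2.3 provides (14), and (15) holds whenever $4\gamma_n\|A\|^2\le1$. With a small constant $\gamma_n$, we may thus prescribe any step sizes $\lambda_n\to\infty$. For nonexpansive $T$, we may prescribe any step sizes with $\inf\lambda_n>0$.

**Remark 3.2.** Iteration (2) is a special case of Theorem 3.1 when $0<a\le\lambda_n\le b<1/\|A\|^2$. Take $G=I-T$, $\eta=1$, $\theta_n=0$, $y_n=Ax_n$, and a constant $\gamma_n=\gamma$ with $(b+\gamma)\|A\|^2<1$. Then $v_n=0$, $w_n=A(z_n-x_n)$ and
$$D_n=\|x_n-z_n\|^2+\gamma(1+\gamma/\lambda_n)\|h_n\|^2.$$
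The Cauchy–Schwarz inequality gives (10) with $\sigma=\gamma\|A\|^2+b/(b+\gamma)<1$.

We do not recover the boundary case $\lambda_n\to1/\|A\|^2$ of the unmodified iteration (2). That case contains Halpern's iteration for an arbitrary nonexpansive mapping, for which (a) alone is insufficient [23]. With (14) and (15), the value $1/\|A\|^2$ plays no special role.

We turn to the rate of convergence. With $K=(I+G)^{-1}$, define the *resolvent residual*
$$\rho_L(x)=\big(L^2\|x-J_{1/L^2}x\|^2+\|Ax-KAx\|^2\big)^{1/2}.\tag{17}$$
It vanishes exactly on $\Omega$.

**Theorem 3.3.** *Let $A$, $B$, $G$ and $\{u_n\}$ be as in Theorem 3.1, with $\Omega\neq\emptyset$. In (9), take*
$$\alpha_n=\frac1{n+1},\qquad m_n=n,\qquad\theta_n=1.$$
*Assume that (14) and (15) hold, that $\{\gamma_n\}$ is nonincreasing, and that $L>0$ satisfies $L\ge\|A\|$ and $\gamma_n\ge1/(4L^2)$ for all $n$. Put $q=P_\Omega u$, $R=\max\{\|x_1-q\|,\sup_n\|u_n-q\|\}$ and*
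$$p_n=\frac1{\Sigma_n}\sum_{k=1}^nk^2z_k,\qquad\Sigma_n=\sum_{k=1}^nk^2.$$
*Then $\{x_n\}$ and $\{p_n\}$ converge strongly to $q$, and*
$$\rho_L(p_n)\le\frac{22LR}{n}\quad\text{for all }n\in\mathbb N,\qquad\lim_{n\to\infty}n\,\rho_L(p_n)=0.$$

**Proof.** We keep the notation of the preceding proof and put $\delta_k=E_k(q)^{1/2}$. By (16), Theorem 3.1 applies with $\eta=0$ and $\sigma=1/2$. Thus $\|z_k-q\|\le\delta_k\le R$ and $\delta_k\to0$. It follows that $\epsilon_n:=\|p_n-q\|\le R$ and $\epsilon_n\to0$. By (11) and (16),
$$\tilde E_k(p)+2k\gamma_k\phi_k(p)+\tfrac12d_k\le E_k(p),\quad\forall p\in H_1.\tag{18}$$
Let $\bar b_n$, $\bar g_n$ and $\bar y_n$ be the means of $b_k$, $g_k$ and $y_k$, $1\le k\le n$, with weights $k^2/\Sigma_n$. Put
$$\Delta_n=\frac n{\Sigma_n}\sum_{k=1}^nk\delta_k.$$
Since $\Sigma_n=n(n+1)(2n+1)/6$, we have $\Delta_n\le3R/2$ and $\Delta_n\to0$.

We first estimate $\bar g_n$ and $\bar b_n$. As $\phi_k(q)\ge0$, (18) gives $\tilde E_k(q)+d_k/2\le\delta_k^2$. Hence $\|x_k-z_k\|\le\sqrt2\,\delta_k$ and, by (16),
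$$\sqrt{\gamma_k}\,\|h_k\|\le\sqrt{\gamma_k}\,\|w_k\|+\sqrt{\gamma_k}\,\|w_k-h_k\|\le\tilde E_k(q)^{1/2}+(d_k/2)^{1/2}\le\sqrt2\,\delta_k.$$
Therefore $k\|g_k\|\le3L\delta_k$ and
$$k\|b_k\|\le\|x_k-z_k\|/\gamma_k+Lk\|g_k\|\le9L^2\delta_k.$$
Taking means, we obtain
$$n\|\bar g_n\|\le3L\Delta_n,\qquad n\|\bar b_n\|\le9L^2\Delta_n.\tag{19}$$

Next we estimate $r_n=Ap_n-\bar y_n$. Since $(k+1)v_{k+1}=kw_k$, we have
$$k(Az_k-y_k)=(k+1)v_{k+1}-kv_k.$$
Multiplying by $k$ and summing by parts gives
$$\Sigma_nr_n=n(n+1)v_{n+1}-\sum_{k=1}^nkv_k.$$
As $\|v_k\|\le2L\delta_k$, it follows that
$$n\|r_n\|\le6L\delta_{n+1}+2L\Delta_n.\tag{20}$$

We now apply (18) at the point $p=p_n$, which need not be a solution. Fix $n$ and put
$$a_k=kE_k(p_n),\qquad c_k=4R\min\{R,\ \delta_{k+1}+\epsilon_n\}.$$
Since $\|u_k-p_n\|\le2R$ and $\|x_{k+1}-p_n\|\le\delta_{k+1}+\epsilon_n$, inequalities (12) and (18) give
$$2k^2\gamma_k\phi_k(p_n)\le a_k-a_{k+1}+c_k.$$
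The sequence $\{1/\gamma_k\}$ is nondecreasing and bounded by $4L^2$, so
$$\sum_{k=1}^n\frac{a_k-a_{k+1}}{\gamma_k}\le\frac{a_1}{\gamma_1}+\sum_{k=2}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)a_k\le4L^2\max_{k\le n}a_k.$$
Also $a_k\le k(\delta_k+\epsilon_n)^2$ and $\Sigma_n\ge n^3/3$. Writing $\bar\phi_n=\Sigma_n^{-1}\sum_{k\le n}k^2\phi_k(p_n)$, we obtain
$$n^2\bar\phi_n\le6L^2\Theta_n,\qquad\Theta_n:=\frac1n\Big(\max_{k\le n}k(\delta_k+\epsilon_n)^2+\sum_{k=1}^nc_k\Big).\tag{21}$$
Here $\Theta_n\le8R^2$. Moreover $\Theta_n\to0$, because $\delta_k\to0$ and $\epsilon_n\to0$.

It remains to pass to the residual. Put
$$j=J_{1/L^2}p_n,\quad b=L^2(p_n-j)\in Bj,\qquad y=KAp_n,\quad g=Ap_n-y\in Gy.$$
Then $\rho_L(p_n)^2=\|b\|^2/L^2+\|g\|^2$. By monotonicity, for $k\le n$,
$$0\le\langle b_k-b,\ z_k-p_n+b/L^2\rangle+\langle g_k-g,\ y_k-Ap_n+g\rangle.$$
The weighted mean of these inequalities is
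$$\rho_L(p_n)^2\le\bar\phi_n+\frac{\langle\bar b_n,b\rangle}{L^2}+\langle\bar g_n+r_n,g\rangle.$$
Thus $X_n=n\rho_L(p_n)$ satisfies
$$X_n^2\le6L^2\Theta_n+\beta_nX_n,\qquad\beta_n:=n\Big(\frac{\|\bar b_n\|^2}{L^2}+\|\bar g_n+r_n\|^2\Big)^{1/2}.$$
By (19) and (20), $\beta_n\to0$, and hence $X_n\to0$. The same estimates give $\beta_n\le13.5\sqrt2\,LR\le19.1LR$. Therefore
$$X_n^2\le48L^2R^2+19.1LR\,X_n,$$
which implies $X_n\le22LR$. □

We return to problem (1), with $A\ne0$, and choose $\gamma_n$ by one of two rules.

(R1) If a bound $L\ge\|A\|$ is known, take $\gamma_n=1/(4L^2)$.

(R2) Otherwise, start from $\gamma_0=\|x\|^2/(4\|Ax\|^2)$ for some $x$ with $Ax\ne0$. At step $n$, let $\gamma_n$ be the first of the numbers $\gamma_{n-1},\gamma_{n-1}/4,\gamma_{n-1}/4^2,\dots$ for which the resulting $z_n$ satisfies (15). In the estimates, put $L=2\|A\|$.

**Theorem 3.4.** *Let $B$ be maximal monotone on $H_1$, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $T:H_2\to H_2$ be a continuous pseudocontraction. Assume that $\Omega=B^{-1}0\cap A^{-1}F(T)\ne\emptyset$ and $u_n\to u$. Run (9) with $G=I-T$ and with $\alpha_n,m_n,\theta_n$ as in Theorem 3.3. Obtain $y_n$ from Lemma 2.3 (ii) or (iii) with $(a,v,m)=(Ax_n,v_n,n)$, and obtain $\gamma_n$ from* (R1) *or* (R2)*. Then the following hold.*

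(i) *Each step uses finitely many values of $T$, and all conclusions of Theorem 3.3 are valid.*

(ii) *The first $n$ steps use at most $2n+\nu$ applications of $A$, $n$ applications of $A^*$ and $n+\nu$ resolvents of $B$. Here $\nu=0$ under* (R1)*, and $\nu=\lceil\log_4(4\gamma_0\|A\|^2)\rceil$ under* (R2)*.*

(iii) *If $I-T$ is $\ell$-Lipschitz and Lemma 2.3 (ii) is used, the first $n$ steps use at most $6\ell n(n+1)+14n$ values of $T$, and*
$$\operatorname{res}_L(p_n)\le\frac{22(1+\ell)LR}{n},\qquad\lim_{n\to\infty}n\operatorname{res}_L(p_n)=0.$$

**Proof.** Lemma 2.3 gives (14), and the pair $(y_n,g_n)$ does not depend on $\gamma_n$. Every trial value $\gamma\le1/(4\|A\|^2)$ satisfies (15). Under (R2) we have $\gamma_0\ge1/(4\|A\|^2)$. Hence at most $\nu$ trials are rejected in the whole run, and $\gamma_n\ge1/(16\|A\|^2)=1/(4L^2)$. So Theorem 3.3 applies under either rule, which proves (i).

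Step $n$ computes $Ax_n$, $A^*g_n$, $z_n$ and $Az_n$, and a rejected trial repeats only the last two. This proves (ii). For (iii), sum $12k\ell+14$ over $k\le n$ and note that $\operatorname{res}_L\le(1+\ell)\rho_L$ by (6). □

For merely continuous $T$, we claim no bound on the length of the inner loop. For nonexpansive $T$ we may take $\ell=2$. Under (R1), residual $\varepsilon\le LR$ is then reached after $\lceil66LR/\varepsilon\rceil$ steps. This costs $O(LR/\varepsilon)$ applications of $A$ and $A^*$, $O(LR/\varepsilon)$ resolvents and $O(L^2R^2/\varepsilon^2)$ values of $T$.

We close this section by showing that none of these orders can be lowered. For $L,R>0$, let $\mathcal P(L,R)$ be the class of problems (1) on $H_1=H_2=\ell^2$ with $\|A\|\le L$, $T$ nonexpansive, and a solution of norm at most $R$. Theorem 3.4 with $x_1=u_n=0$ applies to this class.

A *deterministic method* asks for finitely many values $Ax$, $A^*y$, $J_\lambda x$ (with any $\lambda>0$) or $Ty$, and then returns a point. Each query, the decision to stop and the output are arbitrary functions of the previous answers.

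The proof below uses the classical resisting oracle argument. Part (ii) is due to Nemirovsky [18], up to the constant. The mapping in part (i) modifies the shift example of Park and Ryu [20].

**Theorem 3.5.** *Let $N\ge1$ and consider a deterministic method for $\mathcal P(L,R)$. In each of the following cases, there is a problem in this class on which its output $\hat x$ satisfies the stated inequality.*

(i) *If the method always uses at most $N$ values of $T$, then $\operatorname{res}_L(\hat x)\ge LR/\sqrt N$.*

(ii) *If it always applies $A$ and $A^*$ at most $N$ times in total, then $\operatorname{res}_L(\hat x)\ge LR/(2N+2)$.*

(iii) *If it always uses at most $N$ resolvent values, then $\operatorname{res}_L(\hat x)\ge LR/(4N+4)$.*

*In each case, the number of queries of the other kinds is unrestricted.*

**Proof.** The substitution
$$(A,B,T)\mapsto\big(LA,\ L^2R\,B(\cdot/R),\ LR\,T(\cdot/(LR))\big)$$
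reduces the proof to $L=R=1$. Put $H=\ell^2$, and identify $H\times\mathbb R$ and $H\times H$ isometrically with $\ell^2$. Let $M=N+1$ and $t=M^{-1/2}$. For an orthonormal system $e_1,\dots,e_M$ in $H$, write $z=t\sum_ie_i$ and $\xi_i=\langle x,e_i\rangle$.

In each part, two of the operators are fixed and the third depends on the system. Adding dummy queries, we may assume that exactly $N$ queries concern the third operator. We regard the output as query number $M$. When query $k$ is made, we choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all $H$-components of the first $k$ queries.

We shall check that the answer to query $k$ depends only on vectors already chosen. The answers are then those of the final problem, and the $H$-components of the output are orthogonal to $e_M$.

(i) Let $H_1=H$, $H_2=H\times\mathbb R$, $B=0$, $Ax=(x,0)$ and $c=1/N$. Define
$$Vx=\Big(\sum_{i<M}\xi_ie_{i+1}-c\,\xi_Me_1,\ \sqrt{1-c^2}\,\xi_M\Big),\qquad T(x,s)=(z,0)+V(x-z).$$
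Since $\|V\|\le1$, the mapping $T$ is nonexpansive, and $z$ is a solution of norm $1$. If $\xi_i=0$ for $k\le i\le M$, then
$$T(x,s)=\Big((1+c)te_1+\sum_{i<k}\xi_ie_{i+1},\ -t\sqrt{1-c^2}\Big),$$
which depends only on $e_1,\dots,e_k$. For the output $x$ we have $\xi_M=0$. The coordinates of the first component of $Ax-TAx$ along $e_1,\dots,e_M$ therefore sum to $-(1+c)t$. Hence
$$\|Ax-TAx\|^2\ge t^2\Big(\frac{(1+c)^2}M+1-c^2\Big)=\frac1N.$$

(ii) Let $H_1=H_2=H$. We use a second orthonormal system $f_1,\dots,f_M$. The vector $f_1$ is fixed in advance. For $k\le N$, the vector $f_{k+1}$ is chosen together with $e_k$, orthogonal to the first $k$ queries. Let $B=0$ and let $T$ be the constant mapping with value $tf_1/2$. With $\zeta_i=\langle y,f_i\rangle$ and $\xi_0=\zeta_{M+1}=0$, put
$$Ax=\frac12\sum_{i=1}^M(\xi_i-\xi_{i-1})f_i,\qquad\text{so that}\qquad A^*y=\frac12\sum_{i=1}^M(\zeta_i-\zeta_{i+1})e_i.$$
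Then $\|A\|\le1$ and $z$ is a solution. The answer to query $k$ depends only on $e_1,\dots,e_k$ and $f_1,\dots,f_k$. For the output $x$, the coordinates of $Ax-TAx$ along $f_1,\dots,f_M$ sum to $-t/2$. Hence
$$\|Ax-TAx\|\ge\frac{t}{2\sqrt M}=\frac1{2M}.$$

(iii) Let $H_1=H\times H$, $H_2=H$, $A(x,y)=(x-y)/\sqrt2$ and $T=0$. Now write $\zeta_i=\langle y,e_i\rangle$ and $t'=t/\sqrt2$. Let $B$ be the normal cone operator of
$$C=\{(x,y):\ \zeta_1=t',\ \ \zeta_{i+1}=\xi_i\text{ for }1\le i<M\}.$$
Then $(z,z)/\sqrt2$ is a solution of norm $1$, and $J_\lambda=P_C$ for every $\lambda>0$. This projection replaces $\zeta_1$ by $t'$ and replaces both $\xi_i$ and $\zeta_{i+1}$ by their mean. So the answer to query $k$ depends only on $e_1,\dots,e_k$.

For the output $(x,y)$ we have $\zeta_M=0$, and the Cauchy–Schwarz inequality gives
$$\begin{aligned}
t'&=(t'-\zeta_1)+\sum_{i<M}(\xi_i-\zeta_{i+1})+\sum_{i<M}(\zeta_i-\xi_i)\\
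&\le\sqrt{2M}\,\big(\|(x,y)-P_C(x,y)\|+\|A(x,y)\|\big).
\end{aligned}$$
Thus $\operatorname{res}_1(x,y)\ge1/(4M)$. □

## 4. Applications

In this section $L>0$ is an upper bound for $\|A\|$. We take $x_1=u_n=u$, so that $R$ is the distance from $u$ to the solution set. When the resolvents of $G$ are available, no inner loop is needed. This gives an explicit method for the split common null point problem.

**Theorem 4.1.** *Let $B$ and $G$ be maximal monotone on $H_1$ and $H_2$, and assume $\Omega=B^{-1}0\cap A^{-1}(G^{-1}0)\ne\emptyset$. Put $\gamma=1/(4L^2)$, $x_1=u$, $v_1=0$ and*
$$\begin{aligned}
y_n&=(I+nG)^{-1}(Ax_n+v_n),\\
z_n&=J_{n\gamma}\big(x_n-\gamma A^*(Ax_n+v_n-y_n)\big),\\
x_{n+1}&=\frac{u+nz_n}{n+1},\qquad v_{n+1}=\frac n{n+1}(v_n+Az_n-y_n).
\end{aligned}$$
*Then $\{x_n\}$ and the means $\{p_n\}$ of Theorem 3.3 converge strongly to $P_\Omega u$. Moreover, $\rho_L(p_n)\le22LR/n$ and $\rho_L(p_n)=o(1/n)$.*

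**Proof.** Put $g_n=(Ax_n+v_n-y_n)/n$. Then (14) holds by Lemma 2.3 (i), and (15) holds by the choice of $\gamma$. Apply Theorem 3.3. □

This theorem also covers equilibrium constraints. Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,
$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y).$$
Assume also that each $f(x,\cdot)$ is convex and lower semicontinuous. By [24], there is a maximal monotone operator $A_f$ whose zero set is
$$EP(f)=\{z\in C:f(z,y)\ge0,\ \forall y\in C\}.$$
Its resolvent $(I+rA_f)^{-1}$ sends $x$ to the unique $z\in C$ with $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Hence we have the following result.

**Theorem 4.2.** *Let $f_1$ and $f_2$ be such bifunctions on subsets of $H_1$ and $H_2$, and assume $\Omega=EP(f_1)\cap A^{-1}EP(f_2)\ne\emptyset$. Then the iteration of Theorem 4.1 with $B=A_{f_1}$ and $G=A_{f_2}$ converges strongly to $P_\Omega u$, and its means satisfy the residual estimates of that theorem.*

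Finally, we consider the case in which both constraints are given by nonexpansive mappings.

**Theorem 4.3.** *Let $S:H_1\to H_1$ and $T:H_2\to H_2$ be nonexpansive, and assume $\Omega=F(S)\cap A^{-1}F(T)\ne\emptyset$. There is an iteration whose outputs $p_n$ converge strongly to $P_\Omega u$ and satisfy*
$$\big(L^2\|p_n-Sp_n\|^2+\|Ap_n-TAp_n\|^2\big)^{1/2}\le\frac{94LR}n.$$
*The left side is also $o(1/n)$. Computing $p_n$ takes at most $3n$ applications of $A$ or $A^*$ and at most $12n^2+26n$ values of each of $S$ and $T$.*

**Proof.** Define $\tilde A:H_1\to H_1\times H_2$ and a mapping $\tilde T$ on $H_1\times H_2$ by
$$\tilde Ax=(Lx,Ax),\qquad\tilde T(x,y)=(L\,S(x/L),Ty).$$
Then $\|\tilde A\|\le\sqrt2L$, the mapping $\tilde T$ is nonexpansive, and $\tilde A^{-1}F(\tilde T)=\Omega$. The left side of the asserted inequality equals $\|\tilde Ap_n-\tilde T\tilde Ap_n\|$. Apply Theorem 3.4 to $\tilde A$ and $\tilde T$ with $B=0$, $\ell=2$ and rule (R1) for the bound $\sqrt2L$. Since $66\sqrt2<94$, the result follows. □

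Taking $S=J_{1/L^2}$ shows that, for nonexpansive $T$, problem (1) can be solved to residual $\varepsilon$ with $O(1/\varepsilon)$ applications of $A$ and $A^*$ even when only this one resolvent of $B$ is available. That resolvent is then evaluated $O(1/\varepsilon^2)$ times.

## References

[1] S. Akashi, Y. Kimura, W. Takahashi: Strongly convergent iterative methods for generalized split feasibility problems in Hilbert spaces, J. Convex Analysis 22 (2015) 917–938.

[2] M. M. Alves, D. A. Lorenz, E. Naldi: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods, arXiv:2407.05893 (2024).

[3] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham (2017).

[4] A. Beck, M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

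[5] R. I. Boţ, E. R. Csetnek, D. Meier: Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw. 34 (2019) 489–514.

[6] R. I. Boţ, D.-K. Nguyen: Fast Krasnosel'skiĭ-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023) 2813–2843.

[7] C. Byrne, Y. Censor, A. Gibali, S. Reich: The split common null point problem, J. Nonlinear Convex Anal. 13 (2012) 759–775.

[8] Y. Censor, T. Elfving: A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[9] A. Chambolle, T. Pock: A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[10] G. Chen, M. Teboulle: A proximal-based decomposition method for convex minimization problems, Math. Program. 64 (1994) 81–101.

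[11] J. Diakonikolas: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. 33rd Conference on Learning Theory, PMLR 125 (2020).

[12] B. Halpern: Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[13] A. Hamdi, Y.-C. Liou, Y. Yao, C. Luo: The common solutions of the split feasibility problems and fixed point problems, J. Inequal. Appl. 2015 (2015), Article 385.

[14] G. Lan, Y. Ouyang: Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996 (2021).

[15] S. Lee, D. Kim: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Adv. Neural Inf. Process. Syst. 34 (2021).

[16] F. Lieder: On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[17] R. D. C. Monteiro, B. F. Svaiter: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010) 2755–2787.

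[18] A. S. Nemirovsky: Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[19] N. T. Nguyen, A. Gasnikov: Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling, arXiv:2608.03846 (2026).

[20] J. Park, E. K. Ryu: Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, PMLR 162 (2022).

[21] S. Saejung, P. Yotkaew: Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[22] M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[23] T. Suzuki: Reich's problem concerning Halpern's convergence, Arch. Math. 92 (2009) 602–613.

[24] S. Takahashi, W. Takahashi, M. Toyoda: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010) 27–41.

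[25] F. Wang, H.-K. Xu: Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theory Methods Appl. 11 (2018) 770–781.

[26] T. Yoon, E. K. Ryu: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. 38th International Conference on Machine Learning, PMLR 139 (2021).
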